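# The Cost of the ℓ1-Norm Fidelity under White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much the ℓ1-norm fidelity can amplify Gaussian noise when nothing is assumed about the sensing matrix. For the ℓ1/ℓ1 model with $m$ measurements, the mean squared error of the fitted measurements is at most $O(\log m)$ times the noise energy, provided that the mean of the dual solution stays away from the boundary of the unit cube. This proviso is automatic when the regularizer does not act on the support of the signal, and it cannot be dropped in general. The logarithm is attained by an explicit matrix with orthonormal rows. For least absolute deviations with $k$ unknowns, we show that the worst ratio, over all designs, of its prediction risk to that of least squares lies between $c\log k$ and $C\log k\,\log\log k$. It has order exactly $\log k$ when $k$ is proportional to $m$. The upper bounds rest on a near-orthogonality property of averaged optimal transport maps.

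## 1. Introduction

In compressive sensing, a sparse signal $\bar x\in\mathbb R^n$ is estimated from measurements

$$b=A\bar x+p\in\mathbb R^m, \tag{1.1}$$

where $A$ is known and $p$ is noise. Every decoder must decide how to measure the misfit $Ax-b$. The ℓ2-norm suits white noise, while the ℓ1-norm protects against gross errors. This paper asks what that protection costs when no gross errors occur.

Below we state the question, review related results, and describe our contributions and notation.

### 1.1. Denoising with the ℓ1-norm fidelity

For $\nu>0$ and weights $w_j\ge0$, the ℓ1/ℓ1 model is

$$\min_x\ \nu\sum_j w_j|x_j|+\|Ax-b\|_1. \tag{1.2}$$

We call it unweighted if all $w_j=1$. With $a_j$ denoting the columns of $A$, its dual is

$$\max_s\ \{\langle b,s\rangle:\ \|s\|_\infty\le1,\ |\langle a_j,s\rangle|\le\nu w_j\ \text{for all } j\}. \tag{1.3}$$

Yang and Zhang [1] recommend (1.2) whenever erroneous measurements are possible. Part of their case is a guideline drawn from random test problems: under moderate white noise and for small $\nu$, the ℓ1 fidelity loses nothing. We ask how much of this guideline survives for an *arbitrary* matrix.

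The difficulty is that an ℓ1 fit may pile its residual $r=b-Ax$ onto a few rows. The natural estimate $\|r\|_1\le C\|p\|_1$ allows $\|r\|^2$ to exceed the noise energy $\|p\|^2$ by a factor of order $m$.

The effect of the fidelity is isolated by revealing the support of $\bar x$. If $X\in\mathbb R^{m\times k}$ consists of the corresponding columns and has rank $k$, one obtains least absolute deviations (LAD):

$$\min_{x\in\mathbb R^k}\|Xx-b\|_1. \tag{1.4}$$

For $p\sim N(0,\sigma^2I)$, least squares has prediction risk $\sigma^2k$ for every $X$. We define the worst-case cost of the ℓ1 fidelity by

$$\Pi(m,k)=\sup\frac{\mathbb E\|X(x-\bar x)\|^2}{\sigma^2k},$$

where the supremum is over all such $X$ and all Borel selections $x$ of a solution of (1.4).

### 1.2. Some existing results

For fixed $k$ and vanishing maximal leverage, the asymptotic covariance of LAD under Gaussian noise is $\pi/2$ times that of least squares [2, 3]. For Gaussian matrices, the limiting risk is also known in proportional regimes, without and with regularization [4, 5].

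Nonasymptotic bounds for (1.2) and related robust estimators impose conditions on the matrix. These include restricted nonlinearity [6], ℓ1-type restricted eigenvalue or isometry conditions [7, 8], and a well-spread column space [9]. Roughly speaking, they prevent an error vector from concentrating on a few rows.

The closest work without such a condition is that of Madrid Padilla and Chatterjee [10]. They bound the error $u$ of constrained quantile estimators in the weaker loss $\sum_i\min\{u_i^2,|u_i|\}$. For (1.4), arguments of this kind give $O(k)$ in that loss (see Lemma A.1), and hence $\Pi(m,k)=O(k)$. We know of no earlier polylogarithmic bound for arbitrary designs, and of no earlier example showing that $\Pi$ is unbounded.

Our proofs use the transport theorems of Brenier [11], McCann [12] and Talagrand [13]. Bounding the effect of a data-dependent choice by its entropy is a familiar device; see [14]. The Appendix uses the Jacobian remainder in the transport inequality, which appears in [13, 15].

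### 1.3. Contributions

Our main result is a bound for (1.2) that holds for every matrix, signal, set of weights and $\nu$ (Theorem 2.2). It shows that noise is amplified by at most $O(\log m)$, except at rows where the dual solution has mean close to $\pm1$. Both the logarithm and the exception are necessary (Section 3).

For LAD we prove, for all large $k$ and $m\ge k+\log_2k$, that

$$c\log k\ \le\ \Pi(m,k)\ \le\ C\min\Big\{\frac mk\log m,\ \ \log k\,\log\log k\Big\}. \tag{1.5}$$

The order is exact when $k/m$ is fixed, as in the experiments of [1]. When $k=o(m)$, a gap of at most $\log\log k$ remains.

As a by-product, basis pursuit never increases the mean energy of a signal with independent centered Gaussian entries by more than $O(\log n)$, whatever the matrix. This order is also sharp.

### 1.4. Notation

All data are real, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C,C_1,\dots$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. We write $\gamma$ for the standard Gaussian measure and $g,z$ for standard Gaussian vectors. Primal solutions are arbitrary Borel selections. The dual solution is always the maximizer of (1.3) of least Euclidean norm.

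### 1.5. Organization

Section 2 develops the upper bounds. Section 3 gives the worst-case examples, and Section 4 concludes. The proof of Theorem 2.4 is in the Appendix.

## 2. Transport-based error bounds

The locations and signs of a few large residuals carry little information. We can therefore make the noise independent of them by moving it only slightly. The dual solution for the moved noise then certifies that these residuals cannot be very large.

### 2.1. General framework

Let $p=Dg$, where $D=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$ and $\sigma_i\ge0$. Write $r(g)$, $s(g)$ and $f(g)$ for the residual, dual solution and optimal value at the data $A\bar x+Dg$. Set

$$\bar s=\mathbb E\,s(g),\qquad \rho_i=|r_i|-\bar s_ir_i\ge0.$$

Every feasible point $s'$ of (1.3) satisfies

$$\sum_i\big(|r_i(g)|-s_i'r_i(g)\big)\le f(g)-\langle A\bar x+Dg,s'\rangle, \tag{2.1}$$

because the difference of the two sides is $\nu\sum_jw_j|x_j|-\langle A^\top s',x\rangle\ge0$.

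Fix a set $\Omega$ of at most $m'$ rows and levels $t_j=2^jt_0$, for $0\le j<J$. Let $h_j(g)\in\{-1,0,1\}^\Omega$ have entry $\operatorname{sign}r_i$ if $\rho_i>t_j$, and zero otherwise. Let $N_j$ be its expected number of nonzero entries and $H_j$ its Shannon entropy. Put

$$S=\sum_jt_j^2N_j,\qquad Q=\sum_jt_j^2H_j,\qquad \Lambda=\log(2m'4^J).$$

Gibbs' inequality, with reference probabilities proportional to $e^{-\Lambda\|a\|_0}$, gives $H_j\le\Lambda N_j+2m'e^{-\Lambda}=\Lambda N_j+4^{-J}$. Hence

$$Q\le\Lambda S+t_0^2. \tag{2.2}$$

For each value $a$ of $h_j$ with probability $\pi_{j,a}>0$, let $T_{j,a}$ be any map that pushes $\gamma$ to $\gamma(\,\cdot\mid h_j=a)$. Apply (2.1) with $g=T_{j,a}(z)$ and $s'=s(z)$. All terms on the left are nonnegative, so the left side is at least

$$t_j\sum_{i:\,a_i\ne0}\frac{1-a_is_i(z)}{1-a_i\bar s_i},$$

whose expectation is $t_j\|a\|_0$. Moreover,

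$$\sum_a\pi_{j,a}\mathbb Ef(T_{j,a}(z))=\mathbb Ef(z)=\mathbb E\langle A\bar x+Dz,s(z)\rangle.$$

Averaging over $a$ therefore yields

$$t_jN_j\le\sum_a\pi_{j,a}\,\mathbb E\langle Ds(z),\,z-T_{j,a}(z)\rangle. \tag{2.3}$$

We choose the maps using two known results.

- **Brenier's theorem [11].** If two probability measures have finite second moments and the first has a density, their optimal quadratic transport is given by the gradient of a convex function.
- **Talagrand's inequality [13].** For the optimal map $T$ from $\gamma$ to $\gamma(\,\cdot\mid E)$, one has $\mathbb E\|z-T(z)\|^2\le2\log(1/\gamma(E))$.

Estimating each level of (2.3) separately would cost a second logarithm. The following lemma avoids this loss.

**Lemma 2.1.** *Let $y$ have a law $\mu$ with a positive density on $\mathbb R^m$ and a finite second moment. Let $h_0,\dots,h_{J-1}$ be Borel maps with finitely many values. For $\pi_{j,a}=\mu(h_j=a)>0$, let $T_{j,a}$ be the Brenier map from $\mu$ to $\mu(\,\cdot\mid h_j=a)$. Set*

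$$\xi_j(y)=y-\sum_a\pi_{j,a}T_{j,a}(y),\qquad c_j=\frac12\sum_a\pi_{j,a}\mathbb E\|y-T_{j,a}(y)\|^2.$$

*Then $\mathbb E\langle\xi_i,\xi_j\rangle\le\min\{c_i,c_j\}$. Consequently, for $t_j=2^jt_0$,*

$$\mathbb E\Big\|\sum_jt_j\xi_j\Big\|^2\le3\sum_jt_j^2c_j. \tag{2.4}$$

*Proof.* Averaging the Brenier potentials gives $\xi_j=y-\nabla\Phi_j$ for a finite convex function $\Phi_j$. It is integrable, since it lies between an affine function and $\Phi_j(0)+\langle\nabla\Phi_j(y),y\rangle$.

The laws of $T_{i,a}(y)$, mixed with weights $\pi_{i,a}$, give back $\mu$. Comparing second moments shows that $\mathbb E\langle\xi_i,y\rangle=c_i$. By convexity,

$$\mathbb E\langle\xi_i,\nabla\Phi_j\rangle=\sum_a\pi_{i,a}\mathbb E\langle\nabla\Phi_j(y),y-T_{i,a}(y)\rangle\ge\mathbb E\Phi_j(y)-\sum_a\pi_{i,a}\mathbb E\Phi_j(T_{i,a}(y))=0.$$

Subtraction gives $\mathbb E\langle\xi_i,\xi_j\rangle\le c_i$, and symmetry gives the bound $c_j$. Finally, (2.4) follows from $\sum_{i<j}t_i\le t_j$. ∎

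### 2.2. Applying the framework to the ℓ1/ℓ1 model

**Theorem 2.2.** *Let $p$ have independent centered Gaussian entries with arbitrary variances. For every $A$, $\bar x$, $\nu$ and $w$, the residual of (1.2) satisfies*

$$\mathbb E\sum_{i=1}^m\big(|r_i|-\bar s_ir_i\big)^2\le C\log(2m)\,\mathbb E\|p\|^2.$$

*Proof.* If $p=0$, this is complementary slackness. Otherwise, rescale the data so that $\sum_i\sigma_i^2=m$. Take all rows as $\Omega$, $m'=m$, $t_0=1$, and $J$ with $2m^2\le2^J<4m^2$. Then $1\le\Lambda\lesssim\log(2m)$.

Use Brenier maps in (2.3). Talagrand's inequality gives $c_j\le H_j$, and $\|Ds\|^2\le m$. By (2.2)–(2.4),

$$S\le\mathbb E\Big\langle Ds,\sum_jt_j\xi_j\Big\rangle\le\sqrt{3mQ}\le\sqrt{3m(\Lambda S+1)}.$$

Thus $S\le3m\Lambda+1$, and

$$\mathbb E\sum_i\rho_i^2\mathbf 1\{\rho_i\le2^J\}\le m+4S\lesssim m\log(2m).$$

For the remaining terms, Jensen's inequality gives $f(0)\le\mathbb Ef(g)\le\langle A\bar x,\bar s\rangle+\mathbb E\|p\|_1$. Also $f(g)\le f(0)+\|p\|_1$. Taking $s'=\bar s$ in (2.1), we obtain

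$$\|\rho\|_1\le\mathbb E\|p\|_1+2\|p\|_1.$$

Since $\sum_i\sigma_i\le m$, it follows that $\mathbb E\|\rho\|_1^4\lesssim m^4$. Hence

$$\mathbb E\sum_i\rho_i^2\mathbf 1\{\rho_i>2^J\}\le4^{-J}\mathbb E\|\rho\|_1^4\lesssim1.\qquad∎$$

**Corollary 2.3.** *Let $A$ be any matrix and let $p$ be as in Theorem 2.2.*

*(a) If $\|\bar s\|_\infty\le1-\varepsilon$ with $\varepsilon>0$, then solutions of (1.2) satisfy*

$$\mathbb E\|A(x-\bar x)\|^2\le C\varepsilon^{-2}\log(2m)\,\mathbb E\|p\|^2.$$

*(b) If $w_j=0$ on the support of $\bar x$, then $\bar s=0$. In particular, $\Pi(m,k)\le C(m/k)\log(2m)$.*

*(c) Let $\bar x$ have independent centered Gaussian entries, with zero variances allowed. Then solutions of $\min\{\|x\|_1:Ax=A\bar x\}$ satisfy $\mathbb E\|x\|^2\le C\log(2n)\,\mathbb E\|\bar x\|^2$.*

*(d) If $\bar x$ is as in (c) and independent of $p$, then for every $\nu$ the unweighted model satisfies*

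$$\mathbb E\big(\nu^2\|x\|^2+\|r\|^2\big)\le C\log(m+n)\,\mathbb E\big(\nu^2\|\bar x\|^2+\|p\|^2\big).$$

*Proof.* For (a), use $\rho_i\ge\varepsilon|r_i|$ and $A(x-\bar x)=p-r$.

For (b), the feasible set of (1.3) is symmetric and $\langle A\bar x,s\rangle$ vanishes on it. Therefore $s(g)$ is odd. Problem (1.4) is the case $w=0$.

For (c), $x$ is the residual of an ℓ1 fit of $\bar x$ by vectors of $\ker A$. Apply (b) and Theorem 2.2 with $\bar x$ in the role of the noise.

For (d), we use the reformulation in [1]: the vector $(\nu x,r)$ solves basis pursuit with matrix $(A/\nu,\ I)$ and signal $(\nu\bar x,p)$. Now apply (c). ∎

**Remark 1.** The classical exact penalty property says that $r=0$ when $\|s\|_\infty<1$. Part (a) is a counterpart in which only the *mean* of the dual solution is required to lie inside the cube.

### 2.3. Applying the framework to least absolute deviations

Corollary 2.3(b) is wasteful when $k\ll m$. In that regime $s(g)$ differs from $\operatorname{sign}g$ mostly where $|g_i|$ is small. Transporting in coordinates that magnify a neighborhood of zero exploits this and removes the dependence on $m$.

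**Theorem 2.4.** *For every $X\in\mathbb R^{m\times k}$ of rank $k$ and $p\sim N(0,\sigma^2I)$, solutions of (1.4) satisfy*

$$\mathbb E\|X(x-\bar x)\|^2\le C\sigma^2k\,\log(2k)\,\log\log(16k).$$

*Proof.* See Appendix A. ∎

## 3. Choice of fidelity

We now show that neither the logarithm nor the condition on $\bar s$ is an artifact of the proofs.

### 3.1. A worst-case matrix

**Theorem 3.1.** *For all sufficiently large $k$ and all $m\ge k+\log_2k$, there is $X\in\mathbb R^{m\times k}$ with orthonormal columns and the following property. If $p\sim N(0,\sigma^2I)$, then with probability at least $1/8$ every solution of (1.4) satisfies*

$$\|x-\bar x\|^2=\|X(x-\bar x)\|^2\ge c\,\sigma^2k\log k.$$

*Proof.* Let $\sigma=1$. We first construct the range of $X$ as the kernel of a matrix $B$. The LAD residuals are then the solutions of

$$\min\{\|r\|_1:\ Br=Bg\}. \tag{3.1}$$

The matrix has a main block of rows, which accumulates noise, and a side block, which selects a single column to absorb it.

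Let $d$ be large and $\varepsilon=d^{-6}$. Columns of $B$ lie in $\mathbb R^d\times\mathbb R^{d+1}$, with side coordinates indexed by $0,\dots,d$. There are three kinds of columns.

1. The $2d+1$ coordinate vectors.
2. For each nonempty $I\subset\{1,\dots,d\}$, the column
 $$B_I=\big((1-\varepsilon d)\mathbf 1_I/|I|;\ \ \varepsilon c_I\big),$$
 where $c_I$ equals $1$ on $I\cup\{0\}$ and $-1$ elsewhere.
3. Exactly $4^d$ copies of each of
 $$v_0=\frac12\Big(0;\ \frac{e_0-e_1-\dots-e_d}{d+1}\Big),\qquad v_j=\frac12\Big(e_j;\ \frac{e_j}{d+1}\Big)\quad(1\le j\le d).$$

The kernel has dimension $k_d=(d+1)4^d+2^d-1$. Summing the noise over the copies of each $v_j$ gives

$$\beta:=2^{1-d}Bg=\Big(G_1,\dots,G_d;\ \frac{(G_0,\,G_1-G_0,\dots,G_d-G_0)}{d+1}\Big)+\zeta.$$

Here the $G_j$ are independent standard Gaussians, and each entry of $\zeta$ is centered with variance at most $2^{2-d}$.

Let $I=\{j\ge1:G_j>G_0\}$, and consider the event

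$$1\le G_0\le2,\quad |I|\ge\frac d{50},\quad \min_{j\ge1}|G_j-G_0|\ge d^{-2},\quad \max_j|G_j|\le d,\quad\|\zeta\|_\infty\le d^{-4},\quad\|g\|_\infty\le d.$$

Since $\mathbb P(G_1>2)>1/50$, the law of large numbers and union bounds show that its probability tends to $\mathbb P(1\le G_0\le2)>1/8$. On this event, the side block of $\beta$ has sign pattern $c_I$ and entries of magnitude at least $d^{-3}/2$.

Let $j^*$ minimize the main entry $\beta_j$ over $I$, and set

$$t=\frac{|I|\,\beta_{j^*}}{1-\varepsilon d}\in\Big[\frac d{100},\,3d^2\Big].$$

Represent $\beta$ as $tB_I$ plus a combination of coordinate vectors. The remainder $\beta-tB_I$ is nonnegative on the main entries in $I$ and vanishes at $j^*$. Its side block still has sign pattern $c_I$, because $\varepsilon t<d^{-3}/2$.

To certify optimality, let $y$ have side block $c_I$ and main entries $\operatorname{sign}\beta_j$, except that

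$$y_{j^*}=1-\frac{\varepsilon|I|}{1-\varepsilon d}\in(0,1).$$

Then $\|y\|_\infty\le1$, and $y$ agrees with the sign of each nonzero entry of the remainder. Furthermore,

$$\langle B_I,y\rangle=1,\qquad |\langle B_{I'},y\rangle|\le1-\varepsilon d+\varepsilon(d-1)<1\ \ (I'\ne I),\qquad|\langle v_j,y\rangle|\le\|v_j\|_1<1.$$

So the representation has minimal ℓ1-norm. By complementary slackness, every minimal representation uses only $B_I$ and coordinate vectors other than the main vector $e_{j^*}$. Row $j^*$ then forces the coefficient of $B_I$ to be $t$.

Every solution of (3.1) therefore has an entry $2^{d-1}t\ge d2^d/200$. Since $\|g\|_\infty\le d$, we obtain $\|g-r\|^2\ge cd^24^d$.

For general $k$ and $m$, take the largest $d$ with $k_d\le k$. Then $2d+1\le\log_2k$ and $k\log k\lesssim d^24^d$. Let the columns of $X$ be an orthonormal basis of

$$\ker B\ \oplus\ \mathbb R^{k-k_d}\ \oplus\ \{0\}^{m-k-2d-1}.$$

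Problem (1.4) separates over the three blocks, and the theorem follows. ∎

This completes the proof of (1.5). Problem (3.1) also shows that Corollary 2.3(c) is sharp. The example extends to the unweighted model with orthonormal rows, which is the main setting of [1].

**Corollary 3.2.** *Let $X$ be as in Theorem 3.1, and let $(X,W)$ be an orthogonal matrix. There is $\nu_0>0$ with the following property. For $\nu<\nu_0$ and an integer $M>m/\nu^2$, set*

$$A=\big(X,\ M^{-1/2}W,\ \dots,\ M^{-1/2}W\big),$$

*with $M$ copies of $W$. Then $AA^\top=I$, and the unweighted model (1.2) recovers every $\bar x$ supported on the first $k$ entries from noiseless data. Under white noise, every solution satisfies*

$$\|x-\bar x\|^2=\|A(x-\bar x)\|^2\ge c\sigma^2k\log k$$

*with probability at least $1/8$.*

*Proof.* For $j>k$ and $\|s\|_\infty\le1$, we have $|\langle a_j,s\rangle|\le\sqrt{m/M}<\nu$. Hence $x_j=0$ for $j>k$.

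Hoffman's theorem [16] bounds the distance to a nonempty polyhedron by a multiple of the constraint violation, with a constant independent of the right-hand side. So there is $\nu_0>0$, depending only on $X$, such that

$$\|Xx-b\|_1-\|Xx'-b\|_1\ge\nu_0\|x-x'\|_1,$$

where $x'$ is an LAD solution nearest to $x$ in the ℓ1-norm. If $x$ solves (1.2), the left side is at most $\nu\|x-x'\|_1$. Thus $x=x'$, and both claims follow. ∎

Taking $\bar x=0$ and $m=2k$ gives $\bar s=0$, so the logarithm in Theorem 2.2 is sharp.

### 3.2. Systematically rejected measurements

One might hope to replace the condition on $\bar s$ by the existence of a maximizer $s^0$ of the *noiseless* dual with $\|s^0\|_\infty\le1/2$. By (2.1), that condition gives $\|r\|_1\le3\|p\|_1$, and hence $\|r\|^2\le9m\|p\|^2$. The following example shows that the order $m$ is attained.

Take the unweighted model with $\nu=1$ and columns

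$$a_0=2e_1,\qquad a_j^\pm=2e_1+\tfrac12e_2\pm e_j\quad(3\le j\le m).$$

Let $\bar x$ have the single nonzero entry $2\sigma m$, on $a_0$. Then $s^0=e_1/2$ solves the noiseless dual.

For $p\sim N(0,\sigma^2I)$, put $P=\sum_{j\ge3}|p_j|$. Give $a_j^{\operatorname{sign}p_j}$ the coefficient $|p_j|$, and give $a_0$ the coefficient $2\sigma m+p_1/2-P$. The residual is

$$r=(p_2-P/2)\,e_2.$$

With probability tending to one as $m\to\infty$, the coefficient of $a_0$ is positive and $r_2\le-\sigma m/4$. The dual vector with $s_1=1/2$, $s_2=-1$ and $s_j=\frac12\operatorname{sign}p_j$ then certifies optimality. The solution is unique, because the tight columns together with $e_2$ are linearly independent. Thus $\mathbb E\|r\|^2\ge c\sigma^2m^2$, while $\bar s_2\to-1$.

### 3.3. Summary

For arbitrary matrices, the guideline of [1] takes the following form.

1. If the mean dual solution stays uniformly inside the cube, the ℓ1 fidelity amplifies Gaussian noise by at most a logarithmic factor.
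2. This factor can occur even with orthonormal rows, a known support, and arbitrarily small $\nu$.
3. If the regularizer drives the mean of one dual entry toward $\pm1$, the amplification can have order $m$.

## 4. Concluding remarks

We have shown that the worst-case cost of the ℓ1 fidelity, apart from bias induced by the regularizer, is essentially logarithmic. The extremal matrices are highly structured and the constant in Theorem 3.1 is small, so the results are consistent with the favorable experiments in [1].

Two questions remain open. The first is whether the factor $\log\log k$ in Theorem 2.4 can be removed. The second is to bound $\bar s$ for the unweighted model with partial transform matrices. Such a bound would make Corollary 2.3(a) unconditional for those matrices.

## Appendix A. Proof of Theorem 2.4

Let $\sigma=1$, $V=\operatorname{range}X$ and $u=X(x-\bar x)$. Then $r=g-u$, $\bar s=0$, $\rho=|r|$, and

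$$f(g)=\langle g,s(g)\rangle=\min_{v\in V}\|g-v\|_1.$$

Define $\Psi(v)=\mathbb E\|g-v\|_1-\mathbb E\|g\|_1$. This function is even and convex, and it is comparable to $\sum_i\min\{v_i^2,|v_i|\}$. We start with a standard localization argument; compare [10].

**Lemma A.1.** *For $R\ge C_1k$, with probability at least $1-2e^{-cR}$, one has $\Psi(u)\le R$ and $\|g\|_1-f(g)\le R$. In particular, $\mathbb E(\|g\|_1-f(g))\lesssim k$.*

*Proof.* Let $Z(v)=\|g-v\|_1-\|g\|_1-\Psi(v)$. The variable $|g_i-v_i|-|g_i-v_i'|$ is bounded by $|v_i-v_i'|$ and is 2-Lipschitz in $g_i$. So $Z$ has subgaussian increments in the metric

$$\Big(\sum_i\min\{|v_i-v_i'|,1\}^2\Big)^{1/2}\lesssim\Psi(v-v')^{1/2}.$$

The symmetric convex body $\mathcal B=\{v\in V:\Psi(v)\le R\}$ is covered by $(3/\varepsilon)^k$ translates of $\varepsilon\mathcal B$, for $0<\varepsilon\le1$. On $\varepsilon\mathcal B$ we have $\Psi\le\varepsilon R$. Thus $\mathcal B$ has diameter $O(\sqrt R)$ and entropy integral $O(\sqrt{kR})$.

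Dudley's inequality [17, Theorem 8.1.6] bounds the oscillation of such a process by a constant times the entropy integral plus $\lambda$ times the diameter, with probability at least $1-2e^{-\lambda^2}$. Take $\lambda$ to be a small multiple of $\sqrt R$. For $C_1$ large, this gives $\sup_{\mathcal B}|Z|\le R/2$.

The convex function $\Psi+Z$ then vanishes at zero and is positive on the boundary of $\mathcal B$. Its minimizers over $V$ lie in $\mathcal B$, and its minimum is at least $-R/2$. ∎

Fix $\theta\in(0,1]$ and put $K=1+\log(1/\theta)$. Let $\chi$ be the odd increasing function with

$$\chi'(t)=\min\{1,\theta+|t|\}^{-1/2}.$$

In the next lemma, $t$ is a scalar standard Gaussian.

**Lemma A.2.** *Let $s:\mathbb R\to[-1,1]$ be measurable, and put $\delta=\mathbb E(|t|-ts(t))$. There is a function $\omega$, depending only on $s$ and $\theta$, with $\mathbb E\omega^2\lesssim\delta$ and the following property. For every nondecreasing $\tau\in L^2(\gamma)$ with*

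$$\kappa:=\mathbb E\big[\tfrac12\tau^2-\tfrac12t^2-\log\tau'\big]<\infty,$$

*one has*

$$\mathbb E\big(\chi(t)-\chi(\tau)\big)^2\lesssim K\kappa, \tag{A.1}$$

$$\mathbb E\big[s\,(t-\tau)+|\tau|-|t|\big]\le\mathbb E\big[\omega\,(\chi(t)-\chi(\tau))\big]+CK\kappa+C\sqrt{\theta\delta\kappa}. \tag{A.2}$$

*Proof.* Write $e=t-\tau$ and $\Delta=\chi(t)-\chi(\tau)$. Let $\varphi$ be the Gaussian density and $d\tau_{\rm sing}$ the singular part of $d\tau$. Integration by parts gives

$$\kappa=\tfrac12\mathbb Ee^2+\mathbb E(\tau'-1-\log\tau')+\int\varphi\,d\tau_{\rm sing}.$$

Since $v-1-\log v\ge c\min\{(v-1)^2,|v-1|\}$, every interval $U\subset[-2,2]$ satisfies

$$\operatorname{osc}_Ue\lesssim\sqrt{|U|\kappa}+\kappa. \tag{A.3}$$

It follows that

$$e_*:=\sup_{|t|\le2}|e(t)|\lesssim\sqrt\kappa. \tag{A.4}$$

For $\kappa\le1$, this comes from (A.3) and $\mathbb Ee^2\le2\kappa$. For $\kappa>1$, use monotonicity of $\tau$ and points of $[2,3]$ and $[-3,-2]$ where $|e|\lesssim\sqrt\kappa$.

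We next prove (A.1), together with

$$\mathbb E\,|e-\Delta/\chi'(t)|\lesssim K\kappa. \tag{A.5}$$

If $e_*>1$, then $\kappa\ge c$, and both bounds follow from $|\Delta|\le|e|+2$ and $\chi'\ge1$.

Suppose $e_*\le1$. For $|t|>2$, monotonicity shows that $\tau(t)$ has the sign of $t$ and magnitude at least one. There $\Delta=e$ and $\chi'=1$. For $|t|\le2$, the Cauchy–Schwarz inequality gives

$$\Delta^2\le e_*\int_{t-e_*}^{t+e_*}(\chi')^2.$$

Integrating in $t$ and using $\int_{-3}^3(\chi')^2\lesssim K$ proves (A.1).

For (A.5), consider two ranges.

- If $2e_*\le|t|\le2$, then $|(\log\chi')'|\le1/(\theta+|t|)$ between $t$ and $\tau(t)$. Hence $|e-\Delta/\chi'(t)|\lesssim e_*^2/(\theta+|t|)$.
- If $|t|<2e_*$, then $|\Delta|\le2\chi(3e_*)\le12e_*\chi'(3e_*)\le12e_*\chi'(t)$. The middle step holds because $\sqrt v\,\chi'(v)$ is nondecreasing for $v>0$.

Integration over these ranges gives (A.5).

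Now let $q=s-\operatorname{sign}t$, so that $|q|\le2$ and $\mathbb E|tq|=\delta$. Since $\mathbb E|q|\le2v+\delta/v$ for every $v>0$, we have $\mathbb E|q|\lesssim\sqrt\delta$. Let $\hat q$ equal $q$ outside $[-\theta,\theta]$, and equal the $\gamma$-average of $q$ over that interval inside it. Set $\omega=\hat q/\chi'$. Then

$$\mathbb E\omega^2\le\mathbb E\big[(\theta+|t|)\hat q^2\big]\le4\delta+C(\mathbb E|q|)^2\lesssim\delta.$$

The left side of (A.2), minus $\mathbb E[\omega\Delta]$, equals

$$2\mathbb E\big[|\tau|\mathbf 1\{t\tau<0\}\big]+\mathbb E\big[(q-\hat q)e\big]+\mathbb E\big[\hat q\,(e-\Delta/\chi')\big].$$

When $t\tau<0$, both $|t|$ and $|\tau|$ are at most $|e|$. Splitting at $|t|=2$ therefore bounds the first term by $C(e_*^2+\mathbb Ee^2)\lesssim\kappa$. The function $q-\hat q$ has mean zero and is supported in $[-\theta,\theta]$. By (A.3), the second term is at most $C(\sqrt{\theta\delta\kappa}+\kappa)$. By (A.5), the third is at most $CK\kappa$. ∎

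*Proof of Theorem 2.4.*

**Reduction to large residuals.** Let $\mathcal G$ be the event $\Psi(u)\le C_1k$. Since $\|u\|^2\lesssim\Psi(u)+\Psi(u)^2$, Lemma A.1 gives $\mathbb E\|u\|^2\mathbf 1_{\mathcal G^c}\lesssim1$. On $\mathcal G$ we have $\|u\|\le C_2k$, for some $C_2\ge2$.

With $P_V$ the orthogonal projector onto $V$, choose

$$\Omega=\{i:\|P_Ve_i\|\ge1/(C_2k)\},\qquad m'=C_2^2k^3,\qquad J=\lceil\log_2(C_2k)\rceil,\qquad\theta=1/J.$$

We have $|\Omega|\le m'$ because $\sum_i\|P_Ve_i\|^2=k$. Also $\Lambda\lesssim\log(2k)$ and $K\lesssim\log\log(16k)$. The level $t_0\ge\Lambda$ is fixed below.

On $\mathcal G$, entries with $|u_i|\le2t_0$ contribute $O(t_0k)$ to $\|u\|^2$. They include all entries outside $\Omega$. The remaining entries with $|g_i|\ge|u_i|/2$ contribute, in expectation, at most $4m'\mathbb E[g_1^2\mathbf 1\{|g_1|>t_0\}]\lesssim1$. Every other entry satisfies $|r_i|>t_j$ and $|u_i|\le4t_j$ for some $j<J$. Therefore

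$$\mathbb E\|u\|^2\lesssim t_0k+S. \tag{A.6}$$

**Choice of the maps.** Let $\chi$ act coordinatewise, and let $\mu$ be the law of $\chi(z)$. Let $\nabla\Phi$ be the Brenier map from $\mu$ to the image under $\chi$ of $\gamma(\,\cdot\mid h_j=a)$. Use

$$T=T_{j,a}=\chi^{-1}\circ\nabla\Phi\circ\chi$$

in (2.3). On almost every line in the $i$th coordinate direction, the component $T_i$ is nondecreasing. Denote its value of $\kappa$ on that line by $\kappa_i$.

McCann's theorem [12] states that a Brenier map between densities $f_0$ and $f_1$ satisfies $f_0=(f_1\circ\nabla\Phi)\det D^2\Phi$ at $f_0$-almost every point, where $D^2\Phi$ is the Alexandrov Hessian. In the original coordinates, this reads

$$\log(1/\pi_{j,a})=\tfrac12\|T(z)\|^2-\tfrac12\|z\|^2-\log\det\nabla T(z).$$

The matrix $\nabla T$ is the positive semidefinite matrix $D^2\Phi$ multiplied on each side by a positive diagonal matrix. Hadamard's inequality gives $\det\nabla T\le\prod_i\partial_iT_i$. Taking expectations, we obtain

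$$\sum_i\mathbb E\kappa_i\le\log(1/\pi_{j,a}). \tag{A.7}$$

The expectations are well defined because $\mathbb E\,\partial_iT_i\le\mathbb E[z_iT_i]<\infty$.

**Summation over the levels.** Apply Lemma A.2 to $s_i$ on each line in the $i$th direction. This defines a vector field $\omega(z)$, independent of $j$ and $a$. By Lemma A.1, the corresponding quantities $\delta_i$ satisfy

$$\mathbb E\|\omega\|^2\lesssim\sum_i\mathbb E\delta_i=\mathbb E(\|z\|_1-f(z))\lesssim k.$$

Set $\xi_j=\chi(z)-\sum_a\pi_{j,a}\chi(T_{j,a}(z))$. These are the fields of Lemma 2.1 for $\mu$, evaluated at $\chi(z)$. By (A.1) and (A.7), $c_j\lesssim KH_j$.

Add the identity $\sum_a\pi_{j,a}\mathbb E(\|T_{j,a}(z)\|_1-\|z\|_1)=0$ to (2.3). Then (A.2), (A.7) and the Cauchy–Schwarz inequality give

$$t_jN_j\le\mathbb E\langle\omega,\xi_j\rangle+C_3KH_j+C\sqrt{\theta kH_j},$$

where we may take $C_3\ge1$. Multiply by $t_j$ and sum over $j$. By (2.4) and $\theta J=1$,

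$$S\le C\sqrt{kKQ}+C_3KQ/t_0.$$

Choose $t_0=2C_3K\Lambda$ and put $S'=S+t_0^2/\Lambda$. By (2.2), $Q\le\Lambda S'$, and so

$$\tfrac12S'\le C\sqrt{kK\Lambda S'}+t_0^2/\Lambda.$$

Hence $S'\lesssim kK\Lambda+K^2\Lambda\lesssim kK\Lambda$. Together with (A.6), this gives $\mathbb E\|u\|^2\lesssim kK\Lambda$, which proves the theorem. ∎
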